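# A Simple Mean Estimator Under Mean-Shift Contamination with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of estimating the mean of a Gaussian $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ when $\Sigma$ is unknown and a small constant fraction of the samples have arbitrarily shifted means. Diakonikolas, Gao, Iakovidis, Kane, Liu and Pittas (2026) achieved error $\epsilon\sqrt{\|\Sigma\|_2}$ with $2^{O((\log d/\epsilon)^8)}$ samples and time. We give a short, self-contained proof of their theorem, with the stronger bound $\mathrm{poly}(d)\,2^{O(1/\epsilon^8)}$. Our algorithm builds a single Gaussian weight function by rank-one updates guided by the fourth cumulant. Its analysis rests on completing a square, the Cauchy–Schwarz inequality, and one potential function.

**Keywords:** mean estimation, robustness, mean-shift contamination, cumulants

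## 1. Introduction

Algorithmic robust statistics provides efficient high-dimensional estimators that tolerate a constant fraction of outliers (Diakonikolas et al., 2016; Lai et al., 2016). When the outliers are arbitrary, as in the model of Huber (1964), some error persists however many samples are drawn. The mean-shift model avoids this barrier by requiring each outlier to come from a translate of the clean distribution.

For univariate Gaussians, Kotekal and Gao (2025) determined the minimax rates in this model. At a constant contamination rate, error $\epsilon$ requires $2^{\Theta(1/\epsilon^2)}$ samples. In high dimensions, Diakonikolas et al. (2025) gave a sample-polynomial time algorithm for known covariance. Diakonikolas et al. (2026) then obtained a quasi-polynomial time algorithm for the following setting, in which the covariance is unknown.

**Definition 1 (Mean-Shift Contamination with Unknown Covariance)** *A distribution $D$ on $\mathbb R^d$ is $\alpha$-mean-shift corrupted, with clean mean $\mu$ and shared covariance $\Sigma$, if it is the law of $X=Z+G$, where $G\sim\mathcal N(0,\Sigma)$ is independent of $Z$ and $\Pr[Z=\mu]\ge1-\alpha$.*

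This includes every mixture $(1-\alpha)\mathcal N(\mu,\Sigma)+\frac\alpha n\sum_{i=1}^n\mathcal N(\mu_i,\Sigma)$. We prove the following.

**Theorem 2 (Main Algorithmic Result)** *Let $\alpha\le1/10$, and let $D$ be an unknown $\alpha$-mean-shift corrupted distribution with clean mean $\mu\in\mathbb R^d$ and shared covariance $\Sigma\succ0$. There is an algorithm that, given $\epsilon\in(0,1/2)$, uses $m=\mathrm{poly}(d)\,2^{O(1/\epsilon^8)}$ i.i.d. samples from $D$ and $\mathrm{poly}(m,d)$ time, and returns $\widehat\mu$ satisfying $\|\widehat\mu-\mu\|\le\epsilon\sqrt{\|\Sigma\|_2}$ with probability at least $2/3$.*

Since $m\le2^{O((\log d/\epsilon)^8)}$, with $\log d$ read as $1$ when $d=1$, this implies Theorem 2 of Diakonikolas et al. (2026). It also makes the complexity polynomial in $d$ for every fixed $\epsilon$. The proof uses no result from the robust statistics literature as a black box.

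### 1.1. Technical Overview

A routine preprocessing step lets us assume that $\|\mu\|\le1$ and $\Sigma\preceq I$. We do not need $\Sigma$ to be close to the identity.

**Prior Techniques** Diakonikolas et al. (2025) suppress distant outliers with a spherical Gaussian weight, repeatedly halve the dimension, and finish by exhaustive search. Diakonikolas et al. (2026) extend this scheme by showing that four moments suffice to certify the mean when the covariance is unknown. Their proof whitens the data with a robust covariance estimate that is accurate in Frobenius norm. It then bounds the nuclear norms of flattened Hermite tensors, and derives the certificate from deconvolution and LP duality.

We take three ideas from these papers: Gaussian weights, moments of degree four, and a separate estimate on a low-dimensional subspace. We dispense with the whitening, the Hermite analysis, the duality argument, the recursive halving, and the exhaustive search.

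**Mean Certification via the Fourth Cumulant** Adding an independent Gaussian does not change the fourth cumulant, so we can measure the fourth cumulant of $Z$ without knowing $\Sigma$. This device is familiar from noisy independent component analysis (see, e.g., Belkin et al., 2013). Two applications of Cauchy–Schwarz show that if a real random variable has a heavy atom and a small fourth cumulant, then its mean is close to the atom.

**Learning the Weight Function** Reweighting by $e^{-x^\top Ax/2}$, with $A\succeq0$, preserves the form "shift plus independent Gaussian". It costs a factor $e^{O(\|A\|_F^2)}$ in samples. (For earlier uses of Gaussian weights, see Brubaker and Vempala, 2008, and Anderson et al., 2015.) We learn $A$ from the data, in the spirit of the filter of Diakonikolas et al. (2016). Following Cardoso (1990), we view the fourth cumulant as an operator on matrices. While this operator has a large eigenvalue, we extract a direction $u$ from the eigenmatrix and add a small multiple of $uu^\top$ to $A$.

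The new ingredient is the choice of $u$. As in the Collatz–Wielandt argument of Perron–Frobenius theory, we take the direction in which the eigenmatrix is largest *relative to $A$*. With this choice, every increase in $\|A\|_F^2$ is paid for by a proportional decrease in a potential that lies in $[0,1]$. Hence $\|A\|_F^2=O(1/\epsilon^4)$ throughout, whatever the dimension.

To keep the bias small, we stop updating an eigendirection of $A$ once its eigenvalue exceeds $\epsilon$. The Frobenius bound allows only $O(1/\epsilon^6)$ such directions, and we estimate $\mu$ along them one at a time.

### 1.2. Open Problems

Diakonikolas et al. (2026) ask whether $\mathrm{poly}(d,2^{1/\epsilon^2})$ samples and time suffice. Theorem 2 gives the desired dependence on $d$, but not on $\epsilon$. Their second question, whether $\alpha$ can approach $1/2$, is not addressed here.

## 2. Preliminaries

We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. For matrices, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. Running times count operations on real numbers, with eigendecomposition treated as a polynomial-time primitive.

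Let $X$ have finite fourth moments and covariance $C$, and put $\bar X=X-\mathbb EX$. The *fourth cumulant operator* of $X$ acts on symmetric matrices by

$$K_X(B)=\mathbb E\big[(\bar X^\top B\bar X)\,\bar X\bar X^\top\big]-\langle C,B\rangle\,C-2\,CBC. \tag{1}$$

Equivalently, $K_X(B)_{ij}=\sum_{k,l}\kappa_{ijkl}B_{kl}$, where $\kappa$ is the tensor of fourth derivatives of $\log\mathbb Ee^{\mathrm i\langle t,X\rangle}$ at $t=0$. This tensor is symmetric, so $K_X$ is self-adjoint. Adding an independent Gaussian to $X$ changes the logarithm by a quadratic, so it leaves $K_X$ unchanged.

We need two routine estimators, whose proofs appear in Appendix A. The first gives the location and the scale to constant accuracy.

**Lemma 3 (Coarse Normalization)** *In the setting of Theorem 2, one can use $\mathrm{poly}(d)$ samples and time to compute $\mu_0$ and $\sigma$ such that, with probability at least $0.9$,*
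$$\|\mu_0-\mu\|\le\sigma\qquad\text{and}\qquad\sqrt{\|\Sigma\|_2}\le\sigma\le127\sqrt{\|\Sigma\|_2}.$$

**Lemma 4 (Univariate Estimator)** *Let $\gamma,\tau\in(0,1)$. Consider a $\frac1{10}$-mean-shift corrupted distribution on $\mathbb R$ with clean mean $a\in[-1,1]$ and unknown shared variance at most $1$. One can estimate $a$ to error $\gamma$, with probability at least $1-\tau$, using $2^{O(1/\gamma^2)}/\tau$ samples and time.*

In Sections 3 and 4 we assume

$$\alpha\le\tfrac1{10},\qquad\|\mu\|\le1,\qquad0\prec\Sigma\preceq I,\qquad\epsilon\le\tfrac1{100}. \tag{2}$$

We set $h=\epsilon/d$, and call a symmetric matrix $A$ *admissible* if $hI\preceq A\preceq2\epsilon I$.

## 3. Gaussian Mixture Reweighting

For $A\succeq0$, let $w_A(x)=e^{-\|x\|_A^2/2}$. Let $D_A$ be the distribution whose density is proportional to $w_A$ times that of $D$. For $z\in\mathbb R^d$, define

$$\Sigma_A=(\Sigma^{-1}+A)^{-1}\preceq I,\qquad z_A=\Sigma_A\Sigma^{-1}z=z-\Sigma_AAz.$$

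Completing the square in $x$ gives

$$\|x\|_A^2+\|x-z\|_{\Sigma^{-1}}^2=q_A(z)+\|x-z_A\|^2_{\Sigma_A^{-1}}, \tag{3}$$

where $q_A(z)\ge0$ is the minimum over $x$ of the left side. Let $X=Z+G\sim D$, and let $G_A\sim\mathcal N(0,\Sigma_A)$ be independent of $Z$. Conditioning on $Z$ and applying (3), we obtain for every $f\ge0$

$$\mathbb E[f(X)w_A(X)]=c_A\,\mathbb E\big[f(Z_A+G_A)\,e^{-q_A(Z)/2}\big],\qquad c_A=\det(I+\Sigma A)^{-1/2}. \tag{4}$$

Thus reweighting moves the component at $z$ to $z_A$, and scales its mass in proportion to $e^{-q_A(z)/2}$.

**Lemma 5 (Properties of the Reweighted Mixture)** *For every $A\succeq0$, $z\in\mathbb R^d$ and unit vector $u$:*

*(a) $\|z_A\|_A^2\le q_A(z)\le\|z\|_A^2$.*

*(b) $q_{A+huu^\top}(z)\ge q_A(z)+\frac h2\langle u,z_A\rangle^2$.*

*If $A$ is admissible, then $\mathbb Ew_A(X)\ge\frac78c_A$, and $D_A$ is the law of $Y+G_A$ for a random vector $Y$, independent of $G_A$, such that:*

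*(c) $\mathbb Ef(Y)\le\frac87\,\mathbb E[f(Z_A)e^{-q_A(Z)/2}]$ for every $f\ge0$.*

*(d) $\Pr[Y=\mu_A]\ge\frac78$, and $\|\mu_A-\mu\|\le2\epsilon$.*

**Proof** For (a), substitute $x=z_A$ and $x=z$ in (3). For (b), add $h\langle u,x\rangle^2$ to both sides of (3) and minimize over $x$. Since $\Sigma_A^{-1}\succeq I\succeq huu^\top$,

$$q_{A+huu^\top}(z)-q_A(z)\ge h\min_x\big(\langle u,x\rangle^2+\langle u,x-z_A\rangle^2\big)=\tfrac h2\langle u,z_A\rangle^2.$$

Now let $A$ be admissible and put $N=\mathbb Ee^{-q_A(Z)/2}\le1$. Define the law of $Y$ by $\mathbb Ef(Y)=N^{-1}\mathbb E[f(Z_A)e^{-q_A(Z)/2}]$. By (4), $\mathbb Ew_A(X)=c_AN$ and $Y+G_A\sim D_A$.

Part (a) gives $q_A(\mu)\le2\epsilon$, so the event $Z=\mu$ contributes at least $0.9e^{-\epsilon}\ge7/8$ to $N$. Hence both $N$ and $\Pr[Y=\mu_A]$ are at least $7/8$. Finally, $\|\mu_A-\mu\|=\|\Sigma_AA\mu\|\le2\epsilon$. ∎

For admissible $A$, parts (a) and (c) show that all moments of $Y$ are finite. We write $\nu_A$ and $K_A$ for the mean and the fourth cumulant operator of $D_A$. Since $G_A$ is a centered Gaussian independent of $Y$,

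$$\nu_A=\mathbb EY\qquad\text{and}\qquad K_A=K_Y. \tag{5}$$

## 4. Subspace Identification

In this section we find a weight under which the fourth cumulant is small on a subspace of bounded codimension.

**Lemma 6 (Subspace Identification)** *Assume (2). Algorithm 1 uses $\mathrm{poly}(d)\,2^{O(1/\epsilon^4)}$ samples and time. With probability at least $0.9$, it returns an admissible matrix $A$, a subspace $W$ and a vector $\widehat\nu$ such that*

$$\dim W^\perp\le1000/\epsilon^6,\qquad\|\widehat\nu-\nu_A\|\le\epsilon,\qquad\langle vv^\top,K_A(vv^\top)\rangle\le3\epsilon^4\ \text{ for all unit }v\in W.$$

The proof uses two lemmas. The first shows that $\|A\|_F$ governs the cost of estimating $\nu_A$ and $K_A$.

**Lemma 7 (Concentration)** *Let $A$ be admissible with $\|A\|_F^2\le F$, and let $\xi,\tau\in(0,1)$. Draw $n$ samples from $D$ and weight them in proportion to $w_A$. Let $\widehat\nu$ and $\widehat K$ be the mean and the fourth cumulant operator of this weighted empirical distribution. For a suitable $n=\mathrm{poly}(d,1/\epsilon,1/\xi,1/\tau,e^F)$, with probability at least $1-\tau$,*

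$$\|\widehat\nu-\nu_A\|\le\xi\qquad\text{and}\qquad\|\widehat K(B)-K_A(B)\|_F\le\xi\|B\|_F\ \text{ for all symmetric }B.$$

**Proof** Let $\rho=w_A/\mathbb Ew_A(X)$, and let $f$ be a monomial of degree at most $4$. Then $\mathbb E[f(X)\rho(X)]=\mathbb E_{D_A}f$. Since $w_A^2=w_{2A}$, equation (4) and Lemma 5 give

$$\mathbb E[f(X)^2\rho(X)^2]\le2\,\frac{c_{2A}}{c_A^2}\;\mathbb E\Big[\big(1+\|Z_{2A}+G_{2A}\|^8\big)\,e^{-q_{2A}(Z)/2}\Big].$$

The last expectation is $O(h^{-4}+d^4)$, because $h\|z_{2A}\|^2\le q_{2A}(z)$ and $\Sigma_{2A}\preceq I$. If $a_1,\dots,a_d\ge0$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, then $\sum_ia_i^2\le F$, and so

$$\frac{c_{2A}}{c_A^2}=\prod_i\frac{1+a_i}{\sqrt{1+2a_i}}\le\prod_i\sqrt{1+a_i^2}\le e^{F/2}.$$

Thus $f(X)\rho(X)$ has second moment at most $R=O((d/\epsilon)^4e^{F/2})$. In particular, $|\mathbb E_{D_A}f|\le\sqrt R$.

Fix $\gamma\le1/2$ and take $n\ge(d+1)^4R/(\gamma^2\tau)$. By Chebyshev's inequality and a union bound, with probability at least $1-\tau$ the sample average of $f\rho$ is within $\gamma$ of $\mathbb E_{D_A}f$ for every such $f$, including $f=1$. The weighted empirical moment of $f$ is the average of $f\rho$ divided by the average of $\rho$, so its error is $O(\gamma\sqrt R)$. The entries of $\nu_A$ and $K_A$ are fixed polynomials of degree at most $4$ in these moments. Hence $\gamma=\xi/\mathrm{poly}(d,R)$ suffices. ∎

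The second lemma bounds the cumulant by the quantity that will measure our progress.

**Lemma 8 (Cumulant Bound)** *If $A$ is admissible and $-A\preceq B\preceq A$, then for every vector $u$,*

$$|u^\top K_A(B)u|\le20\;\mathbb E\big[\langle u,Z_A\rangle^2e^{-q_A(Z)/4}\big].$$

**Proof** Let $Y$ be as in Lemma 5, with covariance $C$. Write $\bar Y=Y-\mathbb EY$ and $q=q_A(Z)$. By Lemma 5(a,c), $\mathbb E\|Y\|_A^2\le\frac87\mathbb E[qe^{-q/2}]\le\frac87\cdot\frac2e<1$. Therefore

$$\mathbb E\|\bar Y\|_A^2\le1\qquad\text{and}\qquad\|\bar Y\|_A^2\le2\|Y\|_A^2+2.$$

Since $Cu=\mathbb E[\langle u,\bar Y\rangle\bar Y]$, Cauchy–Schwarz gives $\|Cu\|_A^2\le\mathbb E\langle u,\bar Y\rangle^2\le\mathbb E\langle u,Y\rangle^2$. We also have $\langle u,\bar Y\rangle^2\le2\langle u,Y\rangle^2+2\mathbb E\langle u,Y\rangle^2$. Now use (5), and apply $|x^\top Bx|\le\|x\|_A^2$ to each of the three terms of (1):

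$$\begin{aligned}|u^\top K_A(B)u|&\le\mathbb E\big[\|\bar Y\|_A^2\langle u,\bar Y\rangle^2\big]+\mathbb E\|\bar Y\|_A^2\;\mathbb E\langle u,\bar Y\rangle^2+2\|Cu\|_A^2\\&\le2\,\mathbb E\big[\|\bar Y\|_A^2\langle u,Y\rangle^2\big]+5\,\mathbb E\langle u,Y\rangle^2\\&\le\mathbb E\big[(4\|Y\|_A^2+9)\langle u,Y\rangle^2\big]\\&\le\tfrac87\,\mathbb E\big[(4q+9)\,e^{-q/2}\langle u,Z_A\rangle^2\big].\end{aligned}$$

The last step is Lemma 5(a,c) again. The claim follows because $4q+9\le16e^{q/4}$. ∎

---

**Algorithm 1** Subspace Identification

**Input:** accuracy $\epsilon$ and sample access to $D$, satisfying (2).

Set $F=1000/\epsilon^4$, $T=\lceil F/h^2\rceil$, $\xi=\epsilon^4h/\sqrt d$ and $A=hI$. Repeat the following at most $T$ times.

1. Let $W$ be the span of the eigenvectors of $A$ with eigenvalue at most $\epsilon$. Let $P$ be the orthogonal projection onto $W$.
2. Compute $\widehat\nu$ and $\widehat K$ from fresh samples as in Lemma 7, with $\tau=1/(10T)$.
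3. Find the largest eigenvalue $\lambda$ of the self-adjoint map $B\mapsto P\widehat K(PBP)P$ on symmetric matrices, and a corresponding eigenmatrix $B$.
4. If $\lambda\le2\epsilon^4$, **return** $(A,W,\widehat\nu)$.
5. Rescale $B$ so that $\|A^{-1/2}BA^{-1/2}\|_2=1$. Take an eigenvector $y$ of $A^{-1/2}BA^{-1/2}$ with eigenvalue $\pm1$, and let $u$ be the unit vector along $A^{-1/2}y$.
6. Update $A\leftarrow A+huu^\top$.

If no iteration returns, report failure.

---

**Proof of Lemma 6** Define the potential $\Phi(A)=\mathbb Ee^{-q_A(Z)/8}\in[0,1]$. We show that, as long as the estimates in Step 2 are accurate, $A$ remains admissible and

$$\|A\|_F^2+960\,\epsilon^{-4}\,\Phi(A)\le F. \tag{6}$$

Both statements hold initially, since $\|hI\|_F^2\le1$. Consider an update $A'=A+huu^\top$.

*Admissibility.* Since $\lambda>0$, we have $B=PBP$. The subspace $W$ is invariant under $A$, so $y$ and $u$ lie in $W$. The update therefore leaves the block of $A$ on $W^\perp$ unchanged. The block on $W$ has norm at most $\epsilon+h\le2\epsilon$ afterwards. Hence $A'$ is admissible.

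*The cumulant is large along $u$.* Step 5 ensures that $-A\preceq B\preceq A$ and $|u^\top Bu|=u^\top Au$. Since $u\in W$, the eigenvalue equation gives $u^\top\widehat K(B)u=\lambda\,u^\top Bu$. The estimation error is at most $\xi\|B\|_F\le\xi\sqrt d=\epsilon^4h\le\epsilon^4u^\top Au$. Consequently,

$$|u^\top K_A(B)u|\ge\epsilon^4\,u^\top Au. \tag{7}$$

*The potential decreases.* Put $q=q_A(Z)$ and $t=\frac h2\langle u,Z_A\rangle^2$. Lemma 5(b) gives $q_{A'}(Z)\ge q+t$. Lemma 5(a) and $A\succeq hI$ give $t\le q$. Hence

$$e^{-q/8}-e^{-q_{A'}(Z)/8}\ge e^{-(q+t)/8}\big(e^{t/8}-1\big)\ge\tfrac t8\,e^{-q/4}.$$

Taking expectations and applying Lemma 8 and (7), we get

$$\Phi(A)-\Phi(A')\ge\frac h{16}\,\mathbb E\big[\langle u,Z_A\rangle^2e^{-q/4}\big]\ge\frac{\epsilon^4}{320}\,h\,u^\top Au.$$

On the other hand,

$$\|A'\|_F^2-\|A\|_F^2=2h\,u^\top Au+h^2\le3h\,u^\top Au.$$

Together, these two bounds show that (6) is preserved.

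*Conclusion.* If all earlier estimates were accurate, the current $A$ satisfies the hypotheses of Lemma 7. So with probability at least $1-T\tau=0.9$, every estimate is accurate. Each update raises $\|A\|_F^2$ by more than $h^2$, so by (6) there are fewer than $T$ updates and the algorithm returns.

At that point, the eigenvalues of $A$ on $W^\perp$ exceed $\epsilon$, which gives $\dim W^\perp\le F/\epsilon^2$. We also have $\|\widehat\nu-\nu_A\|\le\xi\le\epsilon$. For a unit vector $v\in W$, the stopping rule gives $\langle vv^\top,K_A(vv^\top)\rangle\le\lambda+\xi\le3\epsilon^4$. Finally, there are at most $T=\mathrm{poly}(d/\epsilon)$ iterations, and each uses $\mathrm{poly}(d/\epsilon)\,e^{O(F)}$ samples and time. ∎

## 5. Mean Deviation and the Fourth Cumulant

It remains to show that a small fourth cumulant forces the mean to be close to the heavy atom.

**Proposition 9 (Mean Certification)** *Let $U$ be a real random variable with mean zero and finite fourth moment. If $\Pr[U=b]\ge7/8$, then*
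$$b^4\le\mathbb EU^4-3(\mathbb EU^2)^2.$$

**Proof** Let $p=\Pr[U=b]$ and $s=\mathbb E[U^2\mathbf 1_{U\ne b}]$. Since $pb=-\mathbb E[U\mathbf 1_{U\ne b}]$, two applications of Cauchy–Schwarz give

$$p^2b^2\le(1-p)\,s\qquad\text{and}\qquad s^2\le(1-p)\,\mathbb EU^4.$$

The first inequality implies $b^2\le s$ and $\mathbb EU^2=pb^2+s\le s/p\le\frac87s$. The second implies $\mathbb EU^4\ge8s^2$. Therefore $\mathbb EU^4-3(\mathbb EU^2)^2\ge(8-\frac{192}{49})s^2\ge s^2\ge b^4$. ∎

## 6. Proof of Main Theorem

The full estimator combines Algorithm 1 with the two estimators of Section 2.

---

**Algorithm 2** Robust Mean Estimation

**Input:** accuracy $\epsilon\le1/100$ and sample access to $D$.

1. Compute $\mu_0$ and $\sigma$ by Lemma 3. Replace every later sample $x$ by $(x-\mu_0)/\sigma$.
2. Run Algorithm 1 to obtain $(A,W,\widehat\nu)$. Let $P$ be the orthogonal projection onto $W$.
3. Choose an orthonormal basis $v_1,\dots,v_k$ of $W^\perp$. For each $j$, apply Lemma 4 to fresh samples projected onto $v_j$, with $\gamma=\epsilon^4$ and $\tau=1/(10k)$. Call the result $\widehat a_j$.
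4. Set $\widetilde\mu=P\widehat\nu+\sum_j\widehat a_jv_j$, and **return** $\widehat\mu=\mu_0+\sigma\widetilde\mu$.

---

**Proof of Theorem 2** Each of Steps 1–3 fails with probability at most $0.1$, given that the earlier steps succeeded. So all three succeed with probability at least $0.7$, and we assume they do. After Step 1, the transformed distribution satisfies (2). We work in these coordinates, writing $\mu$ for the transformed clean mean.

Fix a unit vector $v\in W$, and let $U=\langle v,Y-\nu_A\rangle$, with $Y$ as in Lemma 5. Then $U$ has mean zero, and it equals $\langle v,\mu_A-\nu_A\rangle$ with probability at least $7/8$. Proposition 9, equations (1) and (5), and Lemma 6 give

$$\langle v,\mu_A-\nu_A\rangle^4\le\mathbb EU^4-3(\mathbb EU^2)^2=\langle vv^\top,K_A(vv^\top)\rangle\le3\epsilon^4.$$

Thus $\|P(\nu_A-\mu_A)\|\le2\epsilon$. With Lemma 5(d) and Lemma 6, this yields

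$$\|P(\widetilde\mu-\mu)\|\le\|\widehat\nu-\nu_A\|+\|P(\nu_A-\mu_A)\|+\|\mu_A-\mu\|\le5\epsilon.$$

On $W^\perp$, the error is at most $\sqrt k\,\epsilon^4\le32\epsilon$. Hence $\|\widetilde\mu-\mu\|\le37\epsilon$.

In the original coordinates, the error is at most $37\epsilon\sigma\le5000\,\epsilon\sqrt{\|\Sigma\|_2}$. Running the algorithm with $\epsilon/5000$ in place of $\epsilon$ gives the stated accuracy. Steps 1, 2 and 3 use $\mathrm{poly}(d)$, $\mathrm{poly}(d)\,2^{O(1/\epsilon^4)}$ and $\mathrm{poly}(d)\,2^{O(1/\epsilon^8)}$ samples and time, respectively. ∎

## Appendix A. Omitted Proofs for Section 2

Both proofs adapt standard ideas. The first minimizes the norm of a weighted second moment matrix (cf. Steinhardt et al., 2018), applied to differences of pairs (cf. Diakonikolas et al., 2022). The second reads the mean from the characteristic function, as do Cai and Jin (2010), Li (2023), and Kotekal and Gao (2025).

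**Proof of Lemma 3** Let $L=\|\Sigma\|_2$, and let $v_*$ be a top unit eigenvector of $\Sigma$. Draw $n=C_0d^2$ samples $x_i=z_i+g_i$, where $C_0$ is a large constant, and let $S=\{i:z_i=\mu\}$. By Chebyshev's inequality, the following hold together with probability at least $0.9$:

- (i) $|S|\ge7n/8$.
- (ii) $\sum_ig_ig_i^\top\preceq2nL\,I$.
- (iii) At least $n^2/2$ ordered pairs $(i,j)$ satisfy $\langle v_*,x_i-x_j\rangle^2\ge L/4$.

For (ii), use $\mathbb E\|\frac1n\sum_ig_ig_i^\top-\Sigma\|_F^2\le3d^2L^2/n$. For (iii), note that $\langle v_*,x_i-x_j\rangle$ has density at most $1/\sqrt{4\pi L}$ when $i\ne j$. Each such pair therefore fails with probability less than $0.3$, and the fraction of failing pairs has variance $O(1/n)$.

Consider the convex program

$$\text{minimize}\quad\Big\|\frac1{n^2}\sum_{i,j}\omega_{ij}(x_i-x_j)(x_i-x_j)^\top\Big\|_2\qquad\text{subject to}\quad0\le\omega_{ij}\le1,\quad\sum_{i,j}\omega_{ij}\ge\tfrac34n^2.$$

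Compute a feasible $\omega$ whose value $s$ is at most twice the optimum.[^1] The indicator of $S\times S$ is feasible by (i), and its value is at most $4L$ by (ii). Every feasible point puts weight at least $n^2/4$ on the pairs in (iii). Hence $L/16\le s\le8L$.

Let $H=\{i:\sum_j\omega_{ij}\ge n/2\}$, and let $\mu_0$ be the average of $x_i$ over $i\in H$. Feasibility gives $|H|\ge n/2$. By (i), $\sum_{j\in S}\omega_{ij}\ge3n/8$ for each $i\in H$. Fix a unit vector $v$ and put $b_i=\langle v,x_i-\mu\rangle$. Then

$$\frac{3n}8\sum_{i\in H}b_i^2\le\sum_{i\in H,\,j\in S}\omega_{ij}\big(2(b_i-b_j)^2+2b_j^2\big)\le2n^2s+4n^2L\le20n^2L.$$

Therefore $\langle v,\mu_0-\mu\rangle^2\le\frac1{|H|}\sum_{i\in H}b_i^2\le107L$. Setting $\sigma^2=2000s\in[125L,16000L]$ proves the lemma. ∎

**Proof of Lemma 4** Let $s^2\le1$ be the shared variance, and let $p=\Pr[Z=a]\ge0.9$. The characteristic function of a sample is

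$$\varphi(t)=e^{-s^2t^2/2}\,e^{\mathrm ita}\,(p+\zeta_t),\qquad|\zeta_t|\le0.1.$$

Put $J=\lceil1/\gamma\rceil$, and let $\widehat\varphi$ be the empirical characteristic function of $\lceil100Je^{J^2}/\tau\rceil$ samples. By Chebyshev's inequality, with probability at least $1-\tau$ we have $|\widehat\varphi(t)-\varphi(t)|\le0.1e^{-J^2/2}$ for $t=1,\dots,J$.

On this event, $\widehat\varphi(t)$ is a positive multiple of $e^{\mathrm i(ta+\theta_t)}$, where $\theta_0=0$ and $|\theta_t|\le\arcsin(2/9)<1/4$. Since $|a+\theta_t-\theta_{t-1}|<\pi$, the principal arguments of successive ratios telescope:

$$\widehat a:=\frac1J\sum_{t=1}^J\operatorname{Arg}\frac{\widehat\varphi(t)}{\widehat\varphi(t-1)}=a+\frac{\theta_J}J.$$

Hence $|\widehat a-a|\le\gamma$. ∎

[^1]: Distant outliers do not affect the running time. Let $r$ be the $\lceil n^2/2\rceil$-th largest value of $\|x_i-x_j\|^2$. Pairs in $S\times S$ have squared distance at most $8nL$ by (ii), so (i) and (iii) give $L/4\le r\le8nL$. We may therefore fix $\omega_{ij}=0$ whenever $\|x_i-x_j\|^2>32nr$, and the indicator of $S\times S$ remains feasible. The remaining data are at most $\mathrm{poly}(n)$ times the optimum, so the ellipsoid method takes $\mathrm{poly}(n)$ time.
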